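# How Many Commodities Does a Multi-Grade Service Chain Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flow models of service chains use one commodity per stage, so the data forgets which VNFs produced it. We ask how many commodities are needed when performance depends on the whole chain. Traffic is divisible, each VNF has a fixed nonnegative score, and performance is a function of the total score. Consider any routing of an $r$-stage chain with total scores in $[0,1]$. We prove that $O(\varepsilon^{-1}\log^{11}(2r/\varepsilon))$ commodities per stage reproduce its score distribution within Wasserstein distance $\varepsilon$, without increasing any load. Already with two stages, $\Omega(1/\varepsilon)$ can be necessary. For convex Lipschitz performance functions we determine the worst-case loss of $k$ commodities exactly. When stage accuracies multiply, this loss is $(1+o(1))/(6k^2)$ over all networks and chain lengths.**

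## I. Introduction

### A. Background & Motivation

An analytics service passes its data through a chain of virtual network functions (VNFs), and each function may be offered in several grades. Valls, Iosifidis, de Mel and Tassiulas [1] model such services as network flows with one commodity per stage. They point out that performance depends on the composition of the chain, for example on which extractor feeds which classifier. Their objective, however, is linear in the flows, and the outputs of all grades of a stage become the same commodity.

This loses information that matters. A practical estimate of end-to-end accuracy is the product of the stage accuracies [2], and then the best extractor should feed the best classifier. In an ensemble the opposite holds: data that has met weak classifiers should meet strong ones next. Neither rule can be followed once the flows have merged.

A separate commodity for each path removes the difficulty, but every commodity needs its own queues and forwarding entries. This leads to our question: *how many commodities per stage are needed to do almost as well as routing by paths?*

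### B. Methodology & Contributions

We let data carry one of $k$ labels, which amounts to $k$ commodities per stage. The usual approach stores a rounded running score in the label. For total scores in $[0,1]$ and error $\varepsilon$, this takes $O(r/\varepsilon)$ labels [3], [4]. Unbiased rounding and a routine variance estimate give $O(\min\{\sqrt r/\varepsilon,\,1/\varepsilon^2\})$, the best bound we know.

Rounding makes an error at every stage. We avoid this by first changing the paths, without increasing their loads. The new paths solve a sequence of linear programs, whose dual solutions tell each node which score values to use as labels. Our contributions are the following.

*(i) General performance.* For fixed scores with totals in $[0,1]$, we show that $\varepsilon^{-1}\operatorname{polylog}(r/\varepsilon)$ labels suffice, simultaneously for all 1-Lipschitz performance functions. This is optimal up to the logarithms. For $r\approx\varepsilon^{-2}$, it is nearly the square root of the rounding bound.

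*(ii) Convex performance.* For convex Lipschitz functions, the worst-case loss equals a scalar quantization error for every $k$. Labels that are fixed at the source achieve it.

*(iii) Learning.* For multiplying accuracies, unknown fixed scores and constant requests, the sampling method of [1] has regret $O(\sqrt T)+2T/k^2$ against the best routing by paths.

**Organization.** Sec. II gives the model and Sec. III the results. Sec. IV contains extensions, Sec. V examples, and Sec. VI related work. The two theorems and the learning bound are proved in the Appendix.

## II. System Model

### A. Service Chain and Scores

We represent a chain with $r\ge1$ stages by $r+1$ copies of a finite directed network, called layers $0,\dots,r$. Arcs within a layer are links. Each VNF of stage $i$ is an arc from layer $i-1$ to layer $i$, and parallel arcs are allowed. An early exit, where available, is an arc to layer $r$. One unit of divisible traffic travels from a source $o$ in layer $0$ to a sink $d$ in layer $r$.

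Each arc $e$ has a fixed *score* $\ell_e\ge0$, which is zero on links. The score of a path $P$ is $L(P)=\sum_{e\in P}\ell_e$. Every cycle lies within a layer and therefore has score zero.

### B. Routings and Labels

A *routing* is a probability distribution on $o$–$d$ paths.

In a *$k$-label policy*, data carries a label from $\{1,\dots,k\}$, initially drawn at random. Each vertex draws an outgoing arc and a new label from a distribution that depends only on the vertex and the current label. The data must reach $d$ with probability one. The policy is *static* if labels never change. The case $k=1$ is the model of [1] with proportional splitting at the nodes.

### C. Constraints

The *load* $x_e$ is the expected number of traversals of $e$. A routing or policy is feasible if $x\in C$. Here $C$ is a polytope of nonnegative vectors that is closed under decreasing coordinates, which covers link and node capacities shared between stages. We assume that a feasible routing exists.

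### D. Performance Functions

The objective is
$$\mathbf E[U(L)]-\langle\kappa,x\rangle,$$
where $U$ is the performance function and $\kappa\ge0$ collects the routing and processing costs. Two examples are:

- *Multiplying accuracies* $q_e\in(0,1]$: take $\ell_e=-\ln q_e$ and $U(L)=e^{-L}$.
- *An ensemble* of independent detectors with success probabilities $q_e<1$: take $\ell_e=-\ln(1-q_e)$ and $U(L)=1-e^{-L}$.

## III. Routing with Few Commodities

### A. Optimality Criterion

**Definition 1** (Loss). *Let $\mathrm{OPT}$ be the best objective value of a feasible routing, and $\mathrm{OPT}_k$ the supremum over feasible $k$-label policies. The loss is $\mathrm{OPT}-\mathrm{OPT}_k$.*

The Wasserstein distance $W_1$ between two distributions is the least value of $\mathbf E|L-L'|$ over their couplings. Suppose a policy has no larger loads than an optimal routing, and their score distributions are within distance $\varepsilon$. If $U$ is 1-Lipschitz, the loss is then at most $\varepsilon$.

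### B. General Performance Functions

**Theorem 1** (Label complexity). *Let $\varepsilon\in(0,1]$.*

*(i) For every network and every routing whose paths have scores in $[0,1]$, there is a policy with*
$$k=O\!\left(\varepsilon^{-1}\log^{11}(2r/\varepsilon)\right)$$
*labels, no larger load on any arc, and a score distribution within $W_1$-distance $\varepsilon$ of the routing's. The implied constant is absolute.*

*(ii) For every $k$ there is a two-stage instance, with all path scores in $[0,1]$, and a feasible routing whose score distribution has distance at least $1/(16k)$ from that of every feasible $k$-label policy. The loss is at least $1/(16k)$ for some 1-Lipschitz $U$.*

Algorithm 1 outlines the construction for claim (i).

**Algorithm 1** (applied to a weighted collection of path segments)

1. If the segments span a single stage, round their running scores and stop.
2. Cut the segments at the middle stage. Re-route both halves to maximize the spread of the running score at the cut, within the present loads and nearly preserving the two ends.
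3. Use the dual solution to label the half-segments whose score at the cut cannot be spread further.
4. Recurse on the remaining left halves, and on the remaining right halves.

At an optimum of step 2, at least one of the two halves must resist further spreading. Step 3 therefore disposes of about half of the half-segments, and the weight that enters the recursion stays bounded. A resisting half-segment lies near a local peak of a tilted dual value function. This peak persists along the segment, and each node can use its position as a label.

### C. Convex Performance Functions

Let $\mathcal L$ be $[0,1]$ or $[0,\infty)$, and define
$$G_k(U):=\sup_{\nu}\ \inf_{z}\ \Big\{\mathbf E\,U(L)-\mathbf E\,U(\mathbf E[L\mid z])\Big\}.$$
Here $L$ has a finitely supported law $\nu$ on $\mathcal L$, and $z$ is a random variable with $k$ values, jointly distributed with $L$.

**Theorem 2** (Exact loss). *Let $U$ be convex and Lipschitz on $\mathcal L$.*

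*(i) The supremum of the loss, over all $r$ and all instances with path scores in $\mathcal L$, equals $G_k(U)$. It is unchanged if only static policies are allowed.*

*(ii) For $U(L)=e^{-L}$ on $[0,\infty)$,*
$$G_k(U)\le\frac{2}{k^2}\qquad\text{and}\qquad\lim_{k\to\infty}k^2G_k(U)=\frac16 .$$

With multiplying accuracies, a four-bit label thus loses less than $0.008$ on every network.

## IV. Extensions & Discussion

*1) Unknown scores.* Let $U(L)=e^{-L}$, and let one unit of traffic arrive in every slot. The costs are known, and the scores are fixed but unknown. After each slot, the controller receives a bounded, conditionally unbiased sample of $\ell_e$ for every arc that carried traffic.

**Corollary 1.** *In this setting, an online algorithm that plays a feasible static $k$-label policy in each of $T$ slots earns, in expectation, at least*
$$T\cdot\mathrm{OPT}-2T/k^2-O(\sqrt T).$$
*The implied constant depends on $k$, the network, the costs and the bound on the samples.*

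*2) Ensembles.* For $U(L)=1-e^{-L}$ the scores need not be bounded. Put $B=\ln(2/\varepsilon)$. Add parallel copies of arcs with reduced scores, so that each path of an optimal routing can be given the score $\min\{L,B\}$. This lowers its performance by at most $\varepsilon/2$. Divide the scores by $B$ and apply Theorem 1 with accuracy $\varepsilon/(2B)$. True scores dominate reduced ones, so $O(\varepsilon^{-1}\log^{12}(2r/\varepsilon))$ labels give loss at most $\varepsilon$.

*3) Multiple users and other networks.* No load increases, so the constructions can be applied to each user separately. Theorem 1(i) uses only the layered structure. After subdividing arcs, it holds for every acyclic network whose paths have at most $r$ arcs.

*4) Limitations.* Theorem 1 is an existence result for known, fixed scores. We do not analyze its running time, and it does not cover scores that are drawn afresh for each item. The exponent 11 is not optimized, and plain rounding is better for short chains. We do not know whether the logarithms are necessary, or whether smooth nonconvex functions admit a loss near $k^{-2}$.

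## V. Worked Examples

In a *series network*, all traffic passes through a single hub before each stage and is split there among that stage's VNFs. There are no exits or costs.

*1) Multiplying accuracies.* Take three stages. Each has two VNFs of capacity $1/2$, with accuracies $0.9$ and $0.3$. One label gives accuracy $0.6^3=0.216$. Two static labels give $(0.9^3+0.3^3)/2=0.378$ with the same loads. **Key message:** an objective that depends only on per-stage loads cannot distinguish these policies.

*2) An ensemble.* Let $U(L)=\min\{L,1\}$. Each of $r$ stages has one VNF of score $1$ and capacity $1/r$, and one of score $0$ and capacity $1$. Two labels, "served" and "waiting", achieve performance $1$.

Now fix $k$ static labels and let $r\to\infty$. Label $j$ has mass $m_j$ and is served at stage $i$ with probability $p_{ji}\le1/(rm_j)$, independently across stages. Labels with $m_j<r^{-1/2}$ have total mass $o(1)$. The others are never served with probability at least $\exp(-(1+o(1))\sum_ip_{ji})$. Since $\sum_{j,i}m_jp_{ji}\le1$, Jensen's inequality gives a loss of at least $1/e-o(1)$. **Key message:** without convexity, rewriting labels can be essential.

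## VI. Related Work

**Service chains.** Layered graphs and per-stage commodities are standard [1], [5], [6]. The product of stage accuracies is used to configure inference pipelines in [2]. The loss of provenance when flows merge is the defining feature of the pooling problem [7]. Applegate and Thorup [8] bound the MPLS labels needed for optimal loads in terms of the network size. Our bounds are independent of that size, and they control the distribution of path scores.

**Memory in decision processes.** Replacing a policy by a memoryless one with the same loads goes back to Derman and Strauch [9]. Closest to Theorem 1 is the work of Lazzati and Metelli [3], building on [4]. They match a return distribution within distance $r\theta$ by storing the running return on a grid of width $\theta$. Their result also covers random transitions, whereas ours uses the freedom to re-route a deterministic network. Mean-preserving rounding of returns appears in [10].

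**Techniques.** Approximating a nonlinear path objective by tangents is a known device [11]. The Jensen gap in $G_k$ is the Bregman clustering objective [12], and its asymptotics follow the usual high-resolution quantization argument. Two steps of our main proof have analogues elsewhere. Dividing curvature between two value functions resembles comparison arguments for viscosity solutions [13]. Choosing reference points from local content resembles locally consistent parsing of strings [14].

## VII. Conclusions

With fixed additive scores, a service chain needs to remember little about its data. For total scores in $[0,1]$, about $1/\varepsilon$ commodities per stage are sufficient, and sometimes necessary, to imitate any routing within $\varepsilon$, up to logarithmic factors in $r/\varepsilon$. For multiplying accuracies, the worst-case requirement is $(1+o(1))/\sqrt{6\varepsilon}$.

## Appendix

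### A. Preliminaries

A *labelled flow* is a finitely supported flow on pairs $(v,c)$, where $v$ is a vertex and $c\in\mathbf R$ is a nominal running score. It may use two kinds of arcs:

- $(u,c)\to(v,c')$ above an arc $e=(u,v)$, with error $|c'-c-\ell_e|$;
- a relabelling $(v,c)\to(v,c')$, with error $|c'-c|$.

Its load on $e$ is the total flow above $e$. Its *distortion* is the sum of flow times error over all its arcs.

**Lemma 1.** *Suppose a labelled flow carries one unit from $(o,0)$ to pairs $(d,c)$, delivering the distribution $\beta$ of $c$, and uses at most $k$ values at each vertex. Then some $k$-label policy has no larger loads, and the $W_1$-distance of its score distribution from $\beta$ is at most the distortion.*

*Proof:* Cancel cycles, which increases neither loads nor distortion. Forwarding in proportion to the resulting acyclic flow reproduces that flow. Number the values at each vertex and compose consecutive relabellings to obtain a policy. Along any trajectory, the final nominal value differs from the true score by at most the sum of the errors. Take expectations. ∎

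### B. Proof of Theorem 1

Delete the arcs and vertices that the given routing does not use. Subdivide exit arcs so that each arc climbs at most one layer, keeping the score on one part. Append zero-score arcs after the sink until it lies in layer $2^D$, where $D$ is the least integer with $2^D>r$. Relabelling at the added vertices can be simulated by the preceding node.

Choose an integer $N\ge4D$ and multiply all scores by $N$. The routing's paths now have scores in $[0,N]$, and every path has score at most $rN$. Put
$$w=\frac1{8D},\qquad M=32rN^3,\qquad \Lambda=\log_2(2rN).$$
All implied constants below are absolute. Note that $1/w=O(\Lambda)$.

**Proof outline.** Lemma 2 shows that a persistent peak supplies labels. Lemma 3 produces such peaks for about half of the half-segments. We then sum over the recursion.

Suppose each vertex $v$ has a continuous function $V_v:\mathbf R\to\mathbf R$ with $\sup V_v-\inf V_v\le2M$. A *trace* is a finite sequence $(v_t,s_t)$, with $|s_t|\le2N$, such that
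$$F_t(x):=V_{v_t}(s_t+x)-V_{v_t}(s_t)$$
is nonincreasing in $t$ for every $x$. It is *confined* if there are an integer $y$ and closed intervals $I^-\subset[-2,-w]$ and $I^+\subset[w,2]$, each of length $w$, with
$$F_0(x)\le yx-w\qquad\text{on } I^-\cup I^+. \tag{1}$$

**Lemma 2** (Labels from peaks). *There are sets $Z_v\subset\mathbf R$ of size $O(N\Lambda^7)$ such that every confined trace admits values $c_t\in Z_{v_t}$ whose offsets $\xi_t=c_t-s_t$ satisfy*
$$|\xi_t|\le2,\qquad \sum_t|\xi_{t+1}-\xi_t|=O(\Lambda^2).$$

*Proof:* **Choosing a slope.** Let $Q=O(\Lambda)$ be the least integer with $2^Q>2M/w$, and put $\delta=w/(4Q)$. For $0\le q\le Q$, obtain $I_q^\pm$ by removing length $q\delta$ from both ends of $I^\pm$. Call a multiple $y$ of $2^q$ *$q$-valid at time $t$* if
$$F_t(x)\le yx-w\qquad\text{on } I_q^-\cup I_q^+.$$
Since $F_t\ge-2M$, every valid slope has $|y|\le2M/w$.

Let $q_t$ be the largest level that has a valid slope. It exists by (1). Valid slopes remain valid, so $q_t$ is nondecreasing. Choose a $q_t$-valid slope $y_t$ and keep it until $q_t$ changes.

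**Choosing a value.** Let $H_t\subset[-2,2]$ be the convex hull of $I_{q_t}^-\cup I_{q_t}^+$, and define
$$f_t(x)=F_t(x)-y_tx+w,\qquad B_t=\max_{H_t}f_t .$$
Then $f_t(0)=w$, and $f_t\le0$ on $I^\pm_{q_t}$. Let $\Delta_t$ be the largest number of the form $w2^j$ not exceeding $B_t$. As $w\le B_t=O(M/w)$, it has $O(\Lambda)$ possible values.

For $u\le B_t$, let $\lambda_t(u)$ be the leftmost point of $H_t$ at which $f_t\ge u$. Set
$$\xi_t=\frac1{\Delta_t}\int_{B_t-\Delta_t}^{B_t}\lambda_t(u)\,du,\qquad c_t=s_t+\xi_t. \tag{2}$$
Clearly $|\xi_t|\le2$.

**Bounding the movement.** While $q_t$ is constant, $f_t$ and $B_t$ are nonincreasing. Time therefore splits into $O(\Lambda^2)$ periods on which $(q_t,\Delta_t)$ is constant.

Within a period with $\Delta_t=\Delta$, we have $\lambda_{t+1}(u)\ge\lambda_t(u)$ for $u\le B_{t+1}$. Hence
$$\xi_{t+1}\ge\frac1\Delta\int_{B_{t+1}-\Delta}^{B_{t+1}}\lambda_t(u)\,du\ge\xi_t-\frac{4(B_t-B_{t+1})}{\Delta}.$$
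Since $B_t$ stays in $[\Delta,2\Delta)$, the downward steps of $\xi_t$ sum to at most $4$. Its total movement in the period is then at most $12$. Each change of period adds at most $4$, which gives the bound $O(\Lambda^2)$.

**Counting slopes.** Fix a vertex $v$ and consider all visits to it by confined traces. The *type* of a visit with value $s$ and level $q$ is
$$\Big(q,\ \big\lfloor (s+\min I^-)/\delta\big\rfloor,\ \big\lfloor (s+\min I^+)/\delta\big\rfloor\Big).$$
There are $O(Q\cdot N/\delta\cdot1/\delta)=O(N\Lambda^5)$ types.

Take two visits of the same type, with values $s_1,s_2$ and slopes $y_1\le y_2$. Let $K^-$ be the intersection of their intervals $s+I_q^-$, and define $K^+$ likewise. The intervals being intersected are translates by less than $\delta$. Thus $K^\pm$ is nonempty and, if $q<Q$, contains the interval $s+I^\pm_{q+1}$ of each visit. With $\tau_i(x)=V_v(s_i)+y_i(x-s_i)$, we have
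$$V_v\le\min\{\tau_1,\tau_2\}-w\qquad\text{on }K^-\cup K^+. \tag{3}$$

If $q=Q$, both slopes are zero. If $q<Q$, we claim that $y_2-y_1<2^{q+1}/w$. Suppose not. The gap between $K^-$ and $K^+$ has length at least $2w$. So the lines $\tau_1,\tau_2$ cross at least $w$ to the right of $K^-$, or at least $w$ to the left of $K^+$.

In the first case, $\tau_1-\tau_2\ge2^{q+1}$ on $K^-$. The line $\tau_1(x)+2^q(x-s_1)$ then dominates $\tau_2$ on $K^-$ and $\tau_1$ on $K^+$. By (3), both $y_1$ and $y_1+2^q$ satisfy the validity inequality on the first visit's intervals $I^\pm_{q+1}$. One of them is a multiple of $2^{q+1}$, which contradicts the maximality of $q$. The second case is symmetric, using $y_2$ and $y_2-2^q$.

Each type therefore has $O(1/w)=O(\Lambda)$ slopes.

**Counting values.** Suppose two visits share their type, their slope $y$ and their value of $\Delta$. Put $\phi(x)=V_v(x)-yx$. For either visit, $f_t$ is positive on $H_t$ only between its intervals $I_q^-$ and $I_q^+$. After translation by $s$, this region lies in the gap between $K^-$ and $K^+$, and that gap lies in both translated hulls.

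The levels in (2) are positive, except possibly at the lower endpoint. Hence both visits compute the same number $c_t$: the average, over $u\in[0,\Delta)$, of the leftmost point of the gap at which $\phi$ is within $u$ of its maximum on the gap. This leaves $O(N\Lambda^5\cdot\Lambda\cdot\Lambda)$ values at $v$. ∎

We now set up the recursion. A *piece* on layers $[a,b]$ is a path that starts in layer $a$ and stops on reaching layer $b$, together with a real starting value. Its value increases by $\ell_e$ along each arc. A *plan* $\pi$ is a finitely supported measure on pieces, with total mass $|\pi|$. A plan has *depth* $i$ if $b-a=2^{D-i}$ and all its values lie in
$$J_i=[-2i,\ N+2i]\subset[-N,2N].$$

To *round* a value $s$ means to give weight $\max\{0,1-|s-j|\}$ to each integer $j$. Let $\alpha_\pi$ and $\beta_\pi$ be the measures on pairs (vertex, integer) obtained by rounding the starts and the ends of $\pi$. A labelled flow *realizes* $\pi$ if it has supply $\alpha_\pi$, demand $\beta_\pi$, and no larger loads.

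**Lemma 3** (Halving). *For a plan $\pi$ of depth $i<D$ on $[a,b]$, there are plans $\pi',\pi''$ of depth $i+1$ on the two halves of $[a,b]$, and a labelled flow $\varphi$ on layers $a,\dots,b$, such that:*

*(a) $\varphi$, added to any realizations of $\pi'$ and $\pi''$, realizes $\pi$;*

*(b) $|\pi'|+|\pi''|\le(1+1/D)|\pi|$;*

*(c) $\varphi$ has distortion $O(\Lambda^2|\pi|)$ and uses $O(N\Lambda^7)$ values at each vertex.*

*Proof:* **The linear program.** Let $m=(a+b)/2$. We choose a left plan $\pi^-$ on $[a,m]$ and a right plan $\pi^+$ on $[m,b]$. Their values at layer $m$ must lie in $J_{i+1}$, while their *outer* values, at layers $a$ and $b$, are unrestricted. The constraints are:

1. Their loads are at most those of $\pi$.
2. $\beta_{\pi^-}=\alpha_{\pi^+}=:\rho$.
3. The mass starting at each vertex of layer $a$, and the mass ending at each vertex of layer $b$, are as in $\pi$.

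We maximize
$$\sum_{v,j}8j^2\rho(v,j)-M\eta,\qquad \eta:=\|\alpha_{\pi^-}-\alpha_\pi\|_1+\|\beta_{\pi^+}-\beta_\pi\|_1 .$$

For a fixed path, all coefficients are piecewise linear in the middle value. Their breakpoints occur where the middle or the outer value is an integer. Keeping only these breakpoints gives a finite linear program, whose dual constraints extend to all middle values by interpolation.

Cutting $\pi$ at layer $m$ gives a feasible solution with nonnegative objective. The first term of the objective is at most $32N^2|\pi|$. So an optimal solution, which we now fix, has
$$\eta\le\frac{|\pi|}{rN}\le2w|\pi|. \tag{4}$$

**The dual.** Duality provides prices $p_e\ge0$, functions $g_u$ at the outer vertices, and functions $\gamma_v^\pm$ at the middle vertices. The functions are linear between consecutive integers, and
$$\gamma_v^-(j)+\gamma_v^+(j)=8j^2\qquad\text{for integers } j\in J_{i+1}. \tag{5}$$
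Each $g_u$ is a constant, from constraint 3, plus a function bounded by $M$, from the penalty. We extend it to $\mathbf R$ with the same bound. For every $s\in J_{i+1}$,
$$\begin{aligned}
\gamma_v^+(s)+g_u(s+L(P))-p(P)&\le0&&\text{for right paths } P \text{ from } v \text{ to } u,\\
\gamma_v^-(s)+g_u(s-L(P))-p(P)&\le0&&\text{for left paths } P \text{ from } u \text{ to } v,
\end{aligned}\tag{6}$$
where $p(P)=\sum_{e\in P}p_e$. Equality holds for the pieces of the optimal solution.

For a vertex $v$ of the right half, define
$$V_v(s)=\max_P\,\{g_u(s+L(P))-p(P)\},$$
over paths $P$ from $v$ that stop on reaching a vertex $u$ of layer $b$. This function is continuous and has oscillation at most $2M$. Cycles have zero score and nonnegative price, so every arc $e=(v,v')$ of the right half satisfies
$$V_v(s)\ge V_{v'}(s+\ell_e)-p_e\qquad\text{for all } s.$$
By (6), these inequalities are equalities along each piece of $\pi^+$, at the piece's own values. Subtracting the equality from the inequality gives $F_t\ge F_{t+1}$. Thus each piece of $\pi^+$ with values in $J_{i+1}$ is a trace.

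The same holds for left pieces read backwards, with $V_v$ defined from the second line of (6).

**Confinement.** Call $(v,j)$ *right-firm* if $j$ is an interior integer of $J_{i+1}$ and
$$\gamma^+_v(j-1)-2\gamma^+_v(j)+\gamma^+_v(j+1)\ge8.$$
Define *left-firm* in the same way from $\gamma_v^-$. By (5), the two second differences sum to $16$. So every interior pair is firm on at least one side.

We sort the pieces of $\pi^\pm$ into three kinds:

- *stray*, if the outer value is outside $J_{i+1}$;
- *pinned*, if it is not stray and rounding its middle value gives weight at least $2w$ to a pair that is firm on its own side;
- *loose*, otherwise.

Pinned pieces are confined traces. To see this, let the middle value be $s$ and the firm pair be $(v,j)$. Suppose $s\le j$, the other case being a mirror image. Put $h=j-s\le1-2w$. Write $\gamma$ for the middle function of the piece's side, and $z$ for the slope of $-\gamma$ on $[j-1,j]$. By (6), $V_v\le-\gamma$ on $J_{i+1}$, with equality at $s$. Hence
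$$F_0(x)\le zx-8\max\{0,x-h\}\qquad\text{for }-2w\le x\le h+1.$$
Choose an integer $y$ with $1\le z-y\le2$. On $[-2w,-w]$ we get $F_0(x)-yx\le-w$. On $[h+1-w,h+1]$ we get $F_0(x)-yx\le4-8(1-w)\le-w$. This is (1).

**Proof of (b).** Let $\pi'$ and $\pi''$ consist of the loose left and right pieces. They have depth $i+1$.

A right piece that gives weight to the upper endpoint of $J_{i+1}$ ends above $N+2i+1$. Its rounded end lies outside $J_i$, so its whole mass is counted in $\eta$. The same holds for left pieces and the lower endpoint. Thus $\rho$ gives the two endpoints total mass at most $\eta$.

A loose piece gives weight at least $1-2w$ to pairs that are not firm on its side. Only pairs at the endpoints can fail to be firm on both sides. Therefore
$$(1-2w)\,(|\pi'|+|\pi''|)\le|\pi|+\eta.$$
Now (b) follows from (4), since $(1+2w)/(1-2w)\le1+8w=1+1/D$.

**Proof of (a) and (c).** Apply Lemma 2 to each half. Route every pinned piece through the values $c_t$ that it provides, and connect both ends to their rounded values by relabelling. This costs $O(\Lambda^2)$ distortion per unit of mass.

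Stray pieces have total mass at most $\eta$. Give them the nominal value $0$ throughout, with a relabelling to their rounded value at the middle layer. This costs at most $(r+2)N\eta=O(|\pi|)$.

After adding realizations of $\pi'$ and $\pi''$, the flow is conserved at layer $m$ by constraint 2, and its loads are at most those of $\pi$. Its outer supply and demand lie on integers of $J_{i+1}$. They have the correct total at each vertex by constraint 3, and they differ from $\alpha_\pi,\beta_\pi$ by at most $3\eta$ in $\ell_1$ norm. Relabellings correct this difference at cost $O(N\eta)=O(|\pi|)$.

Let $\varphi$ consist of the pinned pieces, the stray pieces and these corrections. Besides the values from Lemma 2, it uses only the $O(N)$ integers of $J_{i+1}$. ∎

**Claim (i).** The given routing, with starting value $0$, is a plan of depth $0$ and mass $1$. Apply Lemma 3 recursively. At each depth the total mass is at most $(1+1/D)^D<3$.

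A piece of depth $D$ consists of links followed by one climbing arc. Keep its rounded starting value on the links, and move to its rounded end value on the last arc. This has error at most $2$ and uses only integers of $J_D$.

Adding all these flows realizes the original plan with distortion $O(D\Lambda^2)=O(\Lambda^3)$. Each vertex lies in at most two intervals of each depth, so it uses $O(N\Lambda^8)$ values. The delivered distribution is the rounded score distribution of the routing.

Apply Lemma 1 and undo the scaling. The distance between the two score distributions is $O(\Lambda^3/N)$. Taking $N=\lceil C_0\varepsilon^{-1}\log_2^3(2r/\varepsilon)\rceil$, with a large absolute constant $C_0$, proves the claim.

**Claim (ii).** Take a two-stage series network. Each stage has $2k$ VNFs of capacity $1/(2k)$, with scores $i/(4k)$ for $i=1,\dots,2k$. Pairing $i$ with $2k+1-i$ gives the constant score $L_0=(2k+1)/(4k)$.

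Under a feasible $k$-label policy, the two stage scores $\ell,\ell'$ are uniform, and they are independent given the label $z$ at the middle hub. With $c_z=L_0-\mathbf E[\ell'\mid z]$, Jensen's inequality gives
$$\mathbf E|\ell+\ell'-L_0|\ge\mathbf E|\ell-c_z|.$$
Each $c_z$ is at distance less than $1/(8k)$ from at most one possible value of $\ell$. So at least half of these values are at distance at least $1/(8k)$ from every $c_z$, and the right side is at least $1/(16k)$. For the loss, take $U(L)=-|L-L_0|$. ∎

### C. Proof of Theorem 2

**Claim (i), upper bound.** Split an optimal routing into $k$ classes according to any variable $z$ as in the definition of $G_k$. In each class, cancel cycles and forward proportionally. This static policy has no larger loads. It preserves the mean score of each class, because that mean is linear in the loads and cycles have score zero. By Jensen's inequality, its performance is at least $\mathbf E\,U(\mathbf E[L\mid z])$. Optimizing over $z$ gives loss at most $G_k(U)$.

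**Claim (i), lower bound.** Fix $\nu$. Take an $r$-stage series network in which every stage has a VNF of score $u/r$ and capacity $\nu(u)$ for each $u$ in the support. Using the same $u$ at all stages gives performance $\mathbf E_\nu U$.

Consider any feasible $k$-label policy. Let $u_i/r$ be its score at stage $i$, and let $z_i$ be the label at the preceding hub. The capacities force $u_i\sim\nu$. The variables $u_i-\mathbf E[u_i\mid z_i]$ are bounded martingale differences. By the Lipschitz property and then convexity,
$$\mathbf E\,U(L)\le\mathbf E\,U\Big(\frac1r\sum_i\mathbf E[u_i\mid z_i]\Big)+O(r^{-1/2})\le\frac1r\sum_i\mathbf E\,U(\mathbf E[u_i\mid z_i])+O(r^{-1/2}),$$
where the constant depends only on $U$ and $\nu$. Each $z_i$ has $k$ values. Let $r\to\infty$ and take the supremum over $\nu$.

**Claim (ii).** Write $A=e^{-L}$, and define
$$\Psi(a,A)=A-a-a\ln(A/a)\ge0,\qquad\Psi(0,A)=A.$$
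The minimum of $\mathbf E\,\Psi(a,A)$ over $a\ge0$ is $\mathbf E A-e^{-\mathbf E L}$. Hence
$$G_k=\sup_\nu\ \inf_{a_1,\dots,a_k}\ \mathbf E\min_j\Psi(a_j,A).$$
Put $A=u^2$, $a=v^2$ and $t=u/v-1$. Then $\Psi=v^2(2t+t^2-2\ln(1+t))$. It follows that
$$\Psi\le2(u-v)^2\ \text{ if }0\le v\le u,\qquad \Psi=2(u-v)^2(1+O(|t|))\ \text{ if }|t|\le\tfrac12. \tag{7}$$
Rounding $u$ down to $\{0,1/k,\dots,(k-1)/k\}$ gives $G_k\le2/k^2$.

For the asymptotic upper bound, let the points $v$ form a grid of spacing $h$ with a uniformly random shift. Add a grid of spacing $h/4$ on $[0,\sqrt h]$ that includes $0$. This takes $(1+o(1))/h$ points. For $u\ge\sqrt h$, the distance to the shifted grid is uniform on $[0,h/2]$, so the expected error is at most $(1+o(1))h^2/6$, uniformly in $u$. For smaller $u$, the error is at most $h^2/8$. Averaging over the shift gives $\limsup k^2G_k\le1/6$.

For the lower bound, fix a small $\theta>0$ and let $u$ be uniform on $[\theta,1]$. The function $\Psi$ increases as $v$ moves away from $u$, so (7) gives
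$$\Psi\ge(2-O(\theta))\min\{|u-v|,\theta^2\}^2.$$
The distance from $u$ to any $k$ points is at most $x$ with probability at most $x/x_0$, where $x_0=(1-\theta)/(2k)$. Once $x_0\le\theta^2$, the mean error is therefore at least
$$(2-O(\theta))\int_0^{x_0}2x\,(1-x/x_0)\,dx=\frac{1-O(\theta)}{6k^2}.$$
Replacing the uniform law by $n$ equally spaced atoms changes the probability bound by $O(k/n)$. Let $n\to\infty$, then $k\to\infty$, then $\theta\to0$. ∎

### D. Proof of Corollary 1

Put $a_j=(j/k)^2$ for $0\le j<k$. Let $X_k$ be the polytope of $o$–$d$ flows $x^j$ with values $m_j$, such that $\sum_jm_j=1$ and $\sum_jx^j\in C$. Define the linear function
$$S(x)=\sum_{j\ge1}a_j\big[(1-\ln a_j)\,m_j-\langle\ell,x^j\rangle\big]-\Big\langle\kappa,\sum_jx^j\Big\rangle .$$
We play $x$ by cancelling cycles and forwarding proportionally in each class. Since $e^{-L}-a(1-\ln a-L)=\Psi(a,e^{-L})\ge0$, this earns at least $S(x)$. By (7), a maximizer $x^*$ of $S$ has $S(x^*)\ge\mathrm{OPT}-2/k^2$.

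Form $\hat S_t$ from $S$ by using the samples of slot $t$ on observed arcs, and score zero elsewhere, as in [1]. Unobserved VNF and exit arcs carry no flow in $x_t$, and scores are nonnegative. So, given the past, $\hat S_t(x_t)$ has mean $S(x_t)$, while $\hat S_t(x^*)$ has mean at least $S(x^*)$.

On a compact convex set of diameter $R$, projected gradient ascent with gradients bounded by $G$ and step $R/(G\sqrt T)$ has regret at most $RG\sqrt T$ for any sequence of linear rewards [15]. Apply this to $\hat S_t$ on $X_k$ and take expectations. ∎
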